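# On the Finite-Time Termination of Flow Map Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional gradient flow of the MeanFlow loss is known to converge exponentially fast when the sampling density is bounded below. No probability density on $\mathbb R^d$ has this property. The density used in training, that of the interpolant, decays in the tails and can blow up at the data. We determine the dynamics under this density for every compactly supported data distribution. At almost every noise seed, the exponential rate of the one-step generator is twice the data density at the generated sample. Training can also *end*: the output becomes exact at a finite optimization time if and only if the sample lies in the part of the data carried by Beurling–Carleson sets. This class of thin sets, which comes from complex analysis, contains all compact submanifolds of positive codimension. Averaging over seeds erases these distinctions. For $d\ge3$, the mean squared error is asymptotic to an explicit constant times $(\log\tau)^{d/2}/\tau$, whatever the data. Finally, the time needed to memorize $n$ training points grows like $\log n$ when the data have a density, and stays bounded precisely for Beurling–Carleson data.

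## 1 Introduction

Flow matching generates data by integrating an ordinary differential equation (Lipman et al., 2023). Consistency models and flow maps replace this integration by one network evaluation (Song et al., 2023; Boffi et al., 2025; Geng et al., 2025). They regress on a stop gradient target built from the model itself, so the convergence of their training is not automatic.

Shen et al. (2026) and Nath et al. (2026) recently solved these training dynamics in function space. At optimization time $\tau$, the MeanFlow model follows the true flow up to a *hand-off time* $t_\tau$, and uses its initialization for the rest of the way. Nath et al. show that the hand-off advances at a speed set by the density $\rho$ of the training inputs. They obtain exponential rates when $\rho\ge\rho_{\min}>0$, and note that this holds only locally for a probability density.

Their basic example is $\rho=2p_s(x)$, where $p_s$ is the law of the interpolant. For this choice, the data determine both the map to be learned and the speed at which it is learned. If the data are singular, that speed becomes infinite at the end of the trajectory. This suggests a question: *for which data does training finish?*

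**Contributions.** We answer this question with no regularity assumption on the data.

1. **The rate at each seed.** We find the exact exponential rate at almost every seed, and characterize finite-time termination (Theorem 1). The way the error reaches zero reveals the codimension of the data (Proposition 1).
2. **A universal learning curve.** We compute the asymptotic mean squared error, including its constant (Theorem 2).
3. **Memorization.** We determine when training on a finite dataset begins to return exact copies, as the dataset grows (Theorem 3) and as the dimension grows (Proposition 2).

**Organization.** Section 2 recalls the objects involved, and Section 3 states the results. Section 4 discusses earlier work, and Section 5 gives examples. Proofs are in the appendices.

## 2 Background and preliminaries

We write $|U|$ for Lebesgue measure, $B(x,r)$ for a closed ball, and $K_r$ for the closed $r$-neighborhood of $K$.

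**Flow matching.** The data law $\mu$ is any probability measure supported in $B(0,D)\subset\mathbb R^d$, with $D\ge1$. Let $Y\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent. For $s<1$, let $p_s$ be the density of $(1-s)Z+sY$, and set
$$v(x,s)=\mathbb E[Y-Z\mid(1-s)Z+sY=x].$$
Let $\Phi^\star(x,s,t)$ be the flow of $v$. A *seed* $z\sim p_0$ has trajectory $X_s=\Phi^\star(z,0,s)\sim p_s$. The *sample* $y=X_1:=\lim_{s\uparrow1}X_s$ exists almost surely and has law $\mu$ (Lemma 1).

**Training dynamics.** The model is $\Phi_\tau=x+(t-s)u_\tau$. In the $L^2$ geometry of Nath et al. (2026), the MeanFlow gradient flow is
$$\partial_\tau u_\tau=-\rho\,\big(u_\tau-v-(t-s)(\nabla_xu_\tau\,v+\partial_su_\tau)\big).\tag{1}$$
The initialization $u_0$ is $C^1$ and continuous up to the boundary. Unless stated otherwise, $\rho(x,s,t)=2p_s(x)$. This corresponds to drawing $(s,t)$ uniformly from $\{0\le s\le t\le1\}$, and then $x\sim p_s$.

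**Thin sets.** A compact set $K\subset\mathbb R^d$ is a *Beurling–Carleson set* if
$$\int_0^1|K_r|\,\frac{dr}{r}<\infty .$$
Such sets have measure zero. They include finite sets, compact submanifolds of positive codimension, and all compact sets of upper box dimension less than $d$.

Fix a countable union $F$ of Beurling–Carleson sets with the largest possible $\mu$-measure. It is unique up to $\mu$-null sets, and we call it the *Beurling–Carleson part* of the data. We also set
$$f(y)=\limsup_{r\to0}\frac{\mu(B(y,r))}{|B(y,r)|}.$$
Almost everywhere, $f$ is the density on the absolutely continuous part of $\mu$, and $f=\infty$ on the singular part.

## 3 Theoretical analysis of training under the interpolant density

### 3.1 Setting

**The one-step generator.** Equation (1) does not couple different values of $t$. Its coefficients are smooth for each $t<1$, but may be singular at $s=t=1$. We therefore define $\Phi_\tau(z,0,1)=\lim_{t\uparrow1}\Phi_\tau(z,0,t)$, which requires no boundary condition. Introduce the *clock*, the *finishing time* and the hand-off time:
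$$A(s)=\int_0^s\frac{dr}{2(1-r)\,p_r(X_r)},\qquad \mathcal T=A(1)\in(0,\infty],\qquad t_\tau=\sup\{s<1:A(s)\le\tau\}.\tag{2}$$
With $\delta_\tau=1-t_\tau$, the closed form of Nath et al. gives (Appendix A.1)
$$\Phi_\tau(z,0,1)=X_{t_\tau}+\delta_\tau\,u_0(X_{t_\tau},t_\tau,1).\tag{3}$$

**The error at a seed.** A particular initialization may be correct by accident, so we take the worst bounded one:
$$\mathrm{err}_\tau(z):=\sup_{\|u_0\|_\infty\le1}\|\Phi_\tau(z,0,1)-y\|=\|X_{t_\tau}-y\|+\delta_\tau .$$
This vanishes if and only if $\tau\ge\mathcal T$. From then on, the output is exact for every initialization.

### 3.2 Convergence and termination at each seed

**Theorem 1.** *For every compactly supported $\mu$ and almost every seed:*

1. $\displaystyle\lim_{\tau\to\infty}-\frac1\tau\log\mathrm{err}_\tau(z)=2f(y)\in(0,\infty]$.
2. *$\mathcal T<\infty$ if and only if $y\in F$.*

*In particular, training finishes at almost every seed if and only if $\mu$ is carried by countably many Beurling–Carleson sets.*

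The proof is in Appendices B.1–B.3. The theorem divides any data distribution into three parts.

| Part containing the sample | Behavior of the error |
|---|---|
| absolutely continuous | $e^{-2f(y)\tau+o(\tau)}$ |
| singular, outside $F$ | faster than every exponential, but never zero |
| $F$ | zero after finite time |

Termination on $F$ comes from a change of variables: the mean time spent on a set of seeds is a weighted integral of the volume that these seeds occupy as they flow.

The converse is harder. A trajectory need not approach its endpoint inside a cone, so it might save time by passing through dense regions that belong to other samples. We show that such excursions save only a finite amount of time in total.

The loss is often reweighted in time. For example, regressing $\Phi$ instead of $u$ multiplies it by $(t-s)^2$. The next result shows how much downweighting near the diagonal is compatible with termination.

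**Proposition 1.** *Let $\rho=2(t-s)^ap_s(x)$ with $a\ge0$, so that $(1-r)^{1+a}$ replaces $1-r$ in (2). The following holds for almost every seed at which the local dimension $k=\lim_{r\to0}\log\mu(B(y,r))/\log r$ exists. If $a>d-k$, then $\mathcal T=\infty$. If $a<d-k$, then $\mathcal T<\infty$ and*
$$\mathrm{err}_\tau(z)=(\mathcal T-\tau)^{\frac1{d-k-a}+o(1)}\qquad\text{as }\tau\uparrow\mathcal T.$$

The proof is in Appendix B.4.

### 3.3 The learning curve

One might expect the average error to depend just as strongly on the data. Its leading term does not depend on them at all.

**Theorem 2.** *Let $d\ge3$. For every compactly supported $\mu$ and every bounded $u_0$,*
$$\mathbb E\,\|\Phi_\tau(z,0,1)-\Phi^\star(z,0,1)\|^2\;\sim\;\frac{(2\pi\log\tau)^{d/2}}{(d+2)\,\Gamma(d/2)\;\tau}\qquad\text{as }\tau\to\infty .$$

The proof is in Appendix B.5. The error is carried by seeds of norm close to $\sqrt{2\log\tau}$, which training is only beginning to reach. Thus exponential convergence in mean square fails for every such $\mu$, even when almost every seed is learned exactly in finite time.

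### 3.4 Finite training sets

Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. Let $\mathcal T_n$ be the finishing time of the same seed when both $v$ and $\rho$ are built from $\mu_n$. Theorem 1 gives $\mathcal T_n<\infty$, and after that time the generator returns a training point.

**Theorem 3.** *As $n\to\infty$, in probability over the seed and the training set,*
$$\mathcal T_n\to\mathcal T\ \text{ in }[0,\infty],\qquad\qquad\frac{\mathcal T_n}{\log n}\to\frac1{2d\,f(y)} .$$

**Comments on Theorem 3.** Take $u_0=0$ and $d\ge2$. The seeds whose trajectories meet a training point before time $1$ lie on finitely many smooth curves. Almost surely, therefore, the output is an exact copy if and only if $\tau\ge\mathcal T_n$.

If $\mu$ has a density, stopping at any time $\tau_n=o(\log n)$ avoids copies with probability tending to one. If $\mu(F)=1$, as under the manifold hypothesis, *every* schedule $\tau_n\to\infty$ produces copies with probability tending to one.

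In high dimension the finishing time becomes explicit.

**Proposition 2.** *Fix $0<\kappa<1$ and $B>0$. Suppose that $\mu$ is supported on at most $e^{Bd}$ points of norm at most $\sqrt{\kappa d}$. Then, with probability at least $1-Ce^{-cd}$,*
$$1\le 2d\,p_0(z)\,\mathcal T\le1+C/d,$$
*where $c,C>0$ depend only on $\kappa$ and $B$.*

Both results are proved in Appendix B.6.

**Comparison with the Lagrangian objective.** The Lagrangian closed form of Nath et al. uses the initialization on $[0,s_\tau]$ and the true flow afterwards. Its characteristics keep $(x,s)$ fixed, so $s_\tau=e^{-2p_0(z)\tau}$ for every data distribution. This hand-off never completes. In the setting of Proposition 2, MeanFlow is already exact when the Lagrangian hand-off has covered a fraction $O(1/d)$ of the time interval.

## 4 Related work

**Flow map training dynamics.** The closed form behind (3) is due to Nath et al. (2026) and, concurrently, Shen et al. (2026). Shen et al. take gradients in the inner product weighted by the sampling law. This cancels $\rho$, so their hand-off does not depend on the data.

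The closest result to ours is in Appendix B.3 of Nath et al. For weights $\rho\asymp g(t-s)$, they show that characteristics reach the diagonal in finite time exactly when $\int_0^1dr/(rg(r))<\infty$. For $g(r)=r^a$, this requires a singular weight, $a<0$. In our setting the singularity is created by the data and varies between trajectories. Proposition 1 moves the threshold from $0$ to the codimension, and Theorem 1 settles uniform time sampling for all compactly supported data.

**Beurling–Carleson sets.** These sets go back to Beurling (1940) and Carleson (1952). The division of a singular measure along them appears in the description of cyclic inner functions by Korenblum (1981) and Roberts (1985). On the circle, Ivrii and Nicolau (2024) relate measures carried by such sets to integrability conditions on the Poisson extension and on the masses of small arcs. Our Lemma 4 is a heat kernel counterpart of those results in $\mathbb R^d$. Lemma 3 supplies the link to flow trajectories.

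**Trajectories, memorization and learning curves.** Wan et al. (2025) study the convergence of flow matching trajectories at the terminal time. Bonnaire et al. (2025) find a memorization time linear in $n$ for diffusion models with neural or random feature parametrizations. Theorem 3 gives the corresponding time for MeanFlow when no parametrization restricts the model. The idea that rarely sampled inputs produce power-law learning curves appears in Hutter (2021).

## 5 Examples

**A point mass.** For $\mu=\delta_0$ we have $X_s=(1-s)z$ and $p_s(X_s)=(1-s)^{-d}p_0(z)$. With $u_0=0$,
$$\Phi_\tau(z,0,1)=\big(1-2d\,p_0(z)\tau\big)_+^{1/d}\,z .$$
This displays the exponent of Proposition 1 and the finishing time of Proposition 2. Integrating its squared norm against $p_0$ recovers the constant of Theorem 2.

**Dimension does not decide termination.** Fix $\beta>0$. Consider the symmetric Cantor set in $[0,1]$ whose $j$th generation consists of $2^j$ intervals of length $2^{-j}(j+1)^{-\beta}$. Give each interval mass $2^{-j}$. The resulting $\mu$ is singular and has local dimension $1$ for every $\beta$.

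The $r$-neighborhood of its support has length $O(\log^{-\beta}(1/r))$. Also $\mu(B(x,r))\le Cr\log^\beta(1/r)$ for small $r$, so every compact $K$ satisfies $|K_r|\ge c\,\mu(K)\log^{-\beta}(1/r)$. Hence training finishes almost surely when $\beta>1$, and almost never when $\beta\le1$.

## 6 Conclusion

Under the interpolant density, the data control how MeanFlow learns each seed. Their density gives the exponential rate, and their Beurling–Carleson part decides whether training ends. The same part decides whether a larger dataset can postpone memorization indefinitely. The average error, in contrast, is governed by the Gaussian tail alone.

**Limitations and future directions.** The results concern the idealized flow (1), and we report no experiments. We make no claim about finite steps, stochastic gradients or neural parametrizations. In particular, (1) shares no information between trajectories, which is why the time in Proposition 2 is exponential in $d$. We have not treated $d\le2$ in Theorem 2, or the critical case $a=d-k>0$ in Proposition 1.

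## A Additional reminders

### A.1 The closed form

Fix $t<1$. Equation (1) is the transport equation $\partial_\tau\Phi_\tau=(t-s)\rho\,(\partial_s+v\cdot\nabla_x)\Phi_\tau$. Its characteristics are trajectories of $v$, traversed at speed $(t-s)\rho$. As in Theorem 1 of Nath et al. (2026),
$$\Phi_\tau(z,0,t)=\Phi_0(X_S,S,t),\qquad\text{where}\quad\int_0^S\frac{dr}{2(t-r)p_r(X_r)}=\tau .$$
For each fixed upper limit $s<1$, the integral tends to $A(s)$ as $t\uparrow1$. Since $A$ is strictly increasing, $S\to t_\tau$. This proves (3). The same argument applies to the weights of Proposition 1.

### A.2 Differentiation of measures

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $q_\sigma=\mu*\phi_\sigma$. For each $b>0$,
$$\frac{\phi_{2\sigma}(x)}{\phi_\sigma(x)}=2^{-d}e^{3\|x\|^2/8\sigma^2},\qquad\quad\phi_\sigma(x+h)\le C_{b,d}\,\phi_{2\sigma}(x)\ \text{ if }\|h\|\le b\sigma.\tag{4}$$

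We use the Lebesgue–Besicovitch differentiation theorems (Mattila, 1995, Chapter 2), in the following forms as $r\to0$.

- For Borel $E$, we have $\mu(E\cap B(y,r))/\mu(B(y,r))\to1$ at $\mu$-almost every $y\in E$.
- At almost every point of the singular part, $\mu(B(y,r))/r^d\to\infty$.
- At almost every point of the absolutely continuous part, $0<f(y)<\infty$, and the total variation measure $\nu_y$ of $\mu-f(y)\,dx$ satisfies $\nu_y(B(y,r))=o(r^d)$.

Consequently, for $\mu$-almost every $y$ and every $\ell>0$,
$$q_\sigma(x)\to f(y)\quad\text{as }\sigma\to0,\text{ uniformly over }\|x-y\|\le\ell\sigma.\tag{5}$$
Indeed, on the singular part $q_\sigma(x)\ge c\,\sigma^{-d}\mu(B(y,\sigma))\to\infty$. On the other part, (4) gives $|q_\sigma(x)-f(y)|\le C\,\nu_y*\phi_{2\sigma}(y)\to0$.

## B Main proofs

### B.1 Estimates along a trajectory

Put $\sigma=(1-s)/s$, $x_\sigma=X_s/s$ and $Q_\sigma=q_\sigma(x_\sigma)=s^dp_s(X_s)$. Then $x_\sigma\sim q_\sigma$, and
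$$\dot x_\sigma=-\sigma\nabla\log q_\sigma(x_\sigma)=\mathbb E[Z\mid Y+\sigma Z=x_\sigma].$$
The clock becomes
$$A(s)=\frac12\int_{(1-s)/s}^\infty\frac1{(1+\sigma)^{d+1}Q_\sigma}\frac{d\sigma}\sigma.\tag{6}$$
Thus $\mathcal T<\infty$ if and only if $\int_0^1d\sigma/(\sigma Q_\sigma)<\infty$.

**Lemma 1.**

*(a) Both $\sigma^dq_\sigma(x)$, for fixed $x$, and $\sigma^dQ_\sigma=(1-s)^dp_s(X_s)$ are nondecreasing in $\sigma$.*

*(b) $\exp(3\|\dot x_\sigma\|^2/8)\le2^d\,q_{2\sigma}(x_\sigma)/Q_\sigma$.*

*(c) The limit $y$ exists almost surely. For each $\varepsilon\in(0,1)$ there is a random variable $W_\varepsilon$ with $\mathbb EW_\varepsilon^{1/\varepsilon}\le\mathbb E\|Z\|^{1/\varepsilon}$ such that $\|x_\sigma-y\|\le W_\varepsilon\sigma^{1-\varepsilon}$ for all $\sigma\le1$.*

*(d) For Borel $U$, $\mathbb E[1/Q_\sigma;\,x_\sigma\in U]=|U|$. Hence, for compact $K$ and $\sigma\le1$,*
$$\mathbb E[1/Q_\sigma;\ y\in K,\ W_\varepsilon\le M]\le|K_{M\sigma^{1-\varepsilon}}|.$$

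*Proof.* The first claim in (a) holds because $\sigma^d\phi_\sigma$ is nondecreasing in $\sigma$. For the second, the continuity equation gives $\frac d{d\sigma}\log Q_\sigma=\sigma\Delta\log q_\sigma(x_\sigma)$. Moreover,
$$\sigma^2\nabla^2\log q_\sigma(x)=\operatorname{Cov}(Z\mid Y+\sigma Z=x)-I.$$
So the derivative is at least $-d/\sigma$, which is the Euclidean inequality of Li and Yau (1986).

For (b), by (4) the right side equals the conditional expectation of $e^{3\|Z\|^2/8}$. Apply Jensen's inequality.

For (c), take $W_\varepsilon=(\int_0^1\|\dot x_\sigma\|^{1/\varepsilon}d\sigma)^\varepsilon$. Jensen's inequality gives the moment bound, and Hölder's inequality gives the rest.

Part (d) follows from $x_\sigma\sim q_\sigma$ and (c). ∎

### B.2 From trajectories to thin sets

In this subsection, $c$ and $C$ depend only on $d$. Define the set where doubling fails,
$$\mathcal B_\sigma=\{x:q_{2\sigma}(x)>8q_\sigma(x)\}.$$

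**Lemma 2.** $\displaystyle\int_0^1\int_{\mathcal B_\sigma}\sqrt{q_{2\sigma}(x)}\,dx\,\frac{d\sigma}\sigma<\infty.$

*Proof.* Let $H(\sigma)=\int\sqrt{q_\sigma}$. It is bounded on $(0,2]$ because $\mu$ has compact support. Expanding the square and using $q_{2\sigma}=q_\sigma*\phi_{\sqrt3\sigma}$ gives
$$H(2\sigma)-H(\sigma)=\iint\phi_{\sqrt3\sigma}(h)\,\frac{\big(\sqrt{q_{2\sigma}(x+h)}-\sqrt{q_\sigma(x)}\big)^2}{2\sqrt{q_{2\sigma}(x+h)}}\,dh\,dx .$$
For $\|h\|\le\sigma$ we have $q_{2\sigma}(x+h)+q_{2\sigma}(x-h)\ge2e^{-1/8}q_{2\sigma}(x)$. So at least one of the two terms is at least $q_{2\sigma}(x)/2$. If $x\in\mathcal B_\sigma$, that term exceeds $4q_\sigma(x)$, and the corresponding fraction in the integral is at least $c\sqrt{q_{2\sigma}(x)}$. Therefore
$$\int_{\mathcal B_\sigma}\sqrt{q_{2\sigma}}\le C\,\big(H(2\sigma)-H(\sigma)\big).$$
The integral of the right side against $d\sigma/\sigma$ telescopes, and is at most $C\int_1^2H(\sigma)\,d\sigma/\sigma$. ∎

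The next lemma says that, near its endpoint, a trajectory can leave a fixed cone only where the density is very large.

**Lemma 3.** *There is $\ell=\ell(d)$ with the following property. Almost surely there is a function $G\ge0$ on $(0,1]$, with $G(\sigma)\to0$ as $\sigma\to0$ and $\int_0^1G^2\,d\sigma/\sigma<\infty$, such that*
$$\|x_\sigma-y\|\ge\ell\sigma\quad\Longrightarrow\quad\frac1{Q_\sigma}\le G(\sigma)^2\Big(\frac{\ell\sigma}{\|x_\sigma-y\|}\Big)^{2d}.\tag{7}$$
*Moreover, $N_r(y):=\sup_{\|x-y\|\le\ell r}q_r(x)$ satisfies*
$$\frac1{N_r(y)}\le\frac1{Q_r}+G(r)^2\qquad\text{for all }r\le1.\tag{8}$$

*Proof.* Let $g(\sigma)=\mathbf 1\{x_\sigma\in\mathcal B_\sigma\}\sqrt{q_{2\sigma}(x_\sigma)}/Q_\sigma$. Since $x_\sigma\sim q_\sigma$, Lemma 2 shows that $\int_0^1g\,d\sigma/\sigma$ has finite mean. Work on the event that it is finite, and define
$$G(\sigma)=\int_0^\sigma g(r)\Big(\frac r\sigma\Big)^{1/2}\frac{dr}r .$$
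Then $G$ is bounded and tends to $0$. By Fubini's theorem it is integrable against $d\sigma/\sigma$, and hence so is $G^2$. Also, $\sigma G(\sigma)^2$ is nondecreasing.

If $x_r\notin\mathcal B_r$, Lemma 1(b) gives $\|\dot x_r\|\le C$. Otherwise $g(r)^2Q_r=q_{2r}(x_r)/Q_r$. In both cases, Lemma 1(b) gives
$$\|\dot x_r\|\le C+C\,(g(r)^2Q_r)^{1/2d}.$$
For $r\le\sigma$, Lemma 1(a) gives $Q_r\le(\sigma/r)^dQ_\sigma$. Integrating in $r$ and applying Jensen's inequality,
$$\|x_\sigma-y\|\le C\sigma+C\sigma\,Q_\sigma^{1/2d}\int_0^\sigma g(r)^{1/d}\Big(\frac r\sigma\Big)^{1/2}\frac{dr}r\le\frac{\ell\sigma}2\Big(1+(G(\sigma)^2Q_\sigma)^{1/2d}\Big)$$
for a suitable $\ell$. If the left side is at least $\ell\sigma$, then the second term in the last bracket is at least $1$. This yields (7).

If $\|x_r-y\|\le\ell r$, then $N_r(y)\ge Q_r$ and (8) holds. Otherwise, continuity gives $\sigma\in(0,r)$ with $\|x_\sigma-y\|=\ell r$. By Lemma 1(a),
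$$N_r(y)\ge q_r(x_\sigma)\ge(\sigma/r)^dQ_\sigma.$$
Now (7) and the monotonicity of $\sigma G(\sigma)^2$ give
$$1/N_r(y)\le(\sigma/r)^dG(\sigma)^2\le(\sigma/r)^{d-1}G(r)^2\le G(r)^2.\qquad∎$$

**Lemma 4.** *For $\mu$-almost every $y$, the condition $\int_0^1dr/(rN_r(y))<\infty$ implies $y\in F$.*

*Proof.* Fix $M$, and let $E$ be the set where this integral is at most $M$. By (5), $f=\infty$ at $\mu$-almost every point of $E$. By Appendix A.2 and inner regularity, $E$ is covered up to a $\mu$-null set by countably many compact sets $K$, each having an $r_0>0$ such that
$$\mu(B(y,r))\ge r^d,\qquad\mu(E\cap B(y,r))\ge\tfrac12\mu(B(y,r))\qquad(y\in K,\ r\le r_0).\tag{9}$$
It suffices to show that each such $K$ is a Beurling–Carleson set. Let $\sigma$ be small compared with $r_0$.

By (9), $q_{2\sigma}\ge c$ on $K_\sigma$. Lemma 2 therefore shows that $|K_\sigma\cap\mathcal B_\sigma|$ is integrable against $d\sigma/\sigma$.

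Now let $x\in K_\sigma\setminus\mathcal B_\sigma$. Choose $b=b(d)$ with $2^de^{-3b^2/8}\le1/16$. By (4), the mass outside $B(x,b\sigma)$ contributes at most $q_{2\sigma}(x)/16\le q_\sigma(x)/2$ to $q_\sigma(x)$. Hence $\mu(B(x,b\sigma))\ge c\,\sigma^dq_\sigma(x)$. Apply (9), with radius $(b+1)\sigma$, at a point of $K$ within distance $\sigma$ of $x$. This gives
$$\mu\big(E\cap B(x,(b+2)\sigma)\big)\ge c\,\sigma^dq_\sigma(x).$$
For every $y'\in B(x,(b+2)\sigma)$, (4) gives $N_\sigma(y')\le Cq_{2\sigma}(x)\le8Cq_\sigma(x)$. Consequently,
$$\int_{E\cap B(x,(b+2)\sigma)}\frac{d\mu}{N_\sigma}\ge c\,\sigma^d .$$
Integrating over $x$ and exchanging the integrals yields $|K_\sigma\setminus\mathcal B_\sigma|\le C\int_Ed\mu/N_\sigma$. By the definition of $E$, the integral of the right side against $d\sigma/\sigma$ is at most $CM$. ∎

### B.3 Proof of Theorem 1

**Termination.** Let $K$ be a Beurling–Carleson set. By Lemma 1(d),
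$$\mathbb E\Big[\int_0^1\frac{d\sigma}{\sigma Q_\sigma};\ y\in K,\ W_{1/2}\le M\Big]\le\int_0^1|K_{M\sqrt\sigma}|\frac{d\sigma}\sigma=2\int_0^M|K_r|\frac{dr}r<\infty.\tag{10}$$
Taking countable unions over $K$ and $M$ shows that $\mathcal T<\infty$ almost surely on $\{y\in F\}$.

Conversely, if $\mathcal T<\infty$, then (6) and (8) give $\int_0^1dr/(rN_r(y))<\infty$. Since $y\sim\mu$, Lemma 4 gives $y\in F$ almost surely on this event.

**The density along the trajectory.** We claim that $Q_\sigma\to f(y)$ almost surely. Along times when $\|x_\sigma-y\|\le\ell\sigma$, (5) gives the limit $f(y)$. Along the other times, (7) gives the limit $\infty$. Since $Q_\sigma$ is continuous in $\sigma$, its set of limit points is connected. So it converges to either $f(y)$ or $\infty$.

To exclude the limit $\infty$ when $f(y)<\infty$, it suffices to prove that, for $0<\alpha<\alpha'$,
$$\mathbb P(f(y)\le\alpha,\ Q_\sigma>\alpha')\to0\qquad\text{as }\sigma\to0.\tag{11}$$
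Let $K\subset\{f\le\alpha\}$ be compact, so that $\mu|_K*\phi_\sigma\le\alpha$. For $\eta>0$,
$$\mathbb P(y\in K,\ Q_\sigma>\alpha')\le\mathbb P(\|x_\sigma-y\|>\eta)+\frac{\alpha'}{\alpha'-\alpha}\int_{K_\eta}(q_\sigma-\alpha)_+ .\tag{12}$$
The integrand is at most $\mu|_{K^c}*\phi_\sigma$. So the integral is at most $\mu(K_{2\eta}\setminus K)+\mathbb P(\sigma\|Z\|>\eta)$. Let $\sigma\to0$, then $\eta\to0$, and then exhaust $\{f\le\alpha\}$ by compact sets. This proves (11) and the claim.

**The rate.** If $\mathcal T<\infty$, the error is eventually zero and $f(y)=\infty$, so part 1 holds.

Otherwise $A(t_\tau)=\tau$ and $t_\tau\to1$. The claim and (6) give $A(s)/\log\frac1{1-s}\to1/(2f(y))$, and hence $-\tau^{-1}\log\delta_\tau\to2f(y)$. By Lemma 1(c), $\delta_\tau\le\mathrm{err}_\tau=O(\delta_\tau^{1-\varepsilon})$ for every $\varepsilon>0$. The error therefore has the same rate. ∎

### B.4 Proof of Proposition 1

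We first show that $Q_\sigma=\sigma^{k-d+o(1)}$. Splitting $q_\sigma(x_\sigma)$ at distance $\sigma^{1-\varepsilon}$ from $x_\sigma$ gives
$$\sigma^dQ_\sigma\le\mu\big(B(y,(W_\varepsilon+1)\sigma^{1-\varepsilon})\big)+e^{-\sigma^{-2\varepsilon}/2}.$$
Since $\varepsilon$ is arbitrary, this is the upper bound.

For the lower bound, take all parameters rational. If $k'>k$, then for some $r_0>0$ the point $y$ lies in the compact set
$$K=\{y':\mu(B(y',r))\ge r^{k'}\text{ for all }r\le r_0\}.$$
For $r\le r_0$, at most $r^{-k'}$ disjoint balls of radius $r$ can be centered in $K$. Thus $|K_r|=O(r^{d-k'})$.

For $b<(1-\varepsilon)(d-k')$, Lemma 1(d) now gives $\int_0^1dr/(r^{1+b}Q_r)<\infty$ almost surely on $\{y\in K\}$. By Lemma 1(a), the part of this integral over $[\sigma/2,\sigma]$ is at least $c\,\sigma^{-b}/Q_\sigma$. So $Q_\sigma\ge\sigma^{-b}$ for small $\sigma$, and $b$ can be taken arbitrarily close to $d-k$.

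The integrand of the weighted clock is therefore $(1-s)^{d-k-a-1+o(1)}$. This decides whether $\mathcal T$ is finite. When $a<d-k$, it also gives $\mathcal T-\tau=\delta_\tau^{d-k-a+o(1)}$. Finally, $\mathrm{err}_\tau=\delta_\tau^{1+o(1)}$ by Lemma 1(c). ∎

### B.5 Proof of Theorem 2

Write $L=\sqrt{2\log\tau}$, and let $\omega=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere.

We use the coordinates $\lambda=s/(1-s)$ and $w_\lambda=X_s/(1-s)$. Let $m_\lambda(w)$ and $\Sigma_\lambda(w)$ be the mean and covariance of the probability measure proportional to $e^{\lambda\langle w,y\rangle-\lambda^2\|y\|^2/2}\mu(dy)$. Let $\pi_\lambda$ be the density of $w_\lambda$. Then
$$\dot w_\lambda=m_\lambda(w_\lambda),\qquad\nabla m_\lambda=\lambda\Sigma_\lambda,\qquad-\nabla\log\pi_\lambda(w)=w-\lambda m_\lambda(w),\qquad\|m_\lambda\|\le D.\tag{13}$$

**Step 1: the tail of the clock.** For fixed $s_0\in(0,1)$ we prove
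$$\mathbb P(A(s_0)>\tau)\sim\frac{1-(1-s_0)^d}{2d}\cdot\frac{\omega L^{d-2}}\tau.\tag{14}$$
Constants in this step may depend on $s_0$ and $\mu$. For $0<s\le s_0$, let $a_s(w)$ be the value of $A(s)$ on the trajectory with $w_\lambda=w$:
$$a_s(w)=\frac12\int_0^s\frac{(1-s')^{d-1}}{\pi_{\lambda'}(w_{\lambda'})}\,ds',\qquad\lambda'=\frac{s'}{1-s'}.$$
Write $w=R\theta$ with $\|\theta\|=1$. By (13), $\|w_{\lambda'}-w\|\le C$, and
$$\log a_s(R\theta)=\log s+R^2/2+O(1+R).\tag{15}$$
We claim that, uniformly in $\theta$ and $s$,
$$\partial_R\log a_s(R\theta)=(1+o(1))R\qquad\text{as }R\to\infty.\tag{16}$$

Let $h(\theta)$ be the maximum of $\langle y,\theta\rangle$ on the support of $\mu$. By compactness, balls of radius $\varepsilon$ centered in the support have mass bounded below. Hence so does $\{\langle y,\theta\rangle\ge h(\theta)-\varepsilon\}$, uniformly in $\theta$. The tilted measure at $(w_{\lambda'},\lambda')$ therefore gives mass at most $C_\varepsilon e^{-\lambda'R\varepsilon}$ to $\{\langle y,\theta\rangle<h(\theta)-2\varepsilon\}$.

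It follows that $\langle\theta,\Sigma_{\lambda'}\theta\rangle\to0$ for each $\lambda'>0$, uniformly in $\theta$ and $s$. Since $\|\Sigma\theta\|^2\le D^2\langle\theta,\Sigma\theta\rangle$, bounded convergence gives $\int_0^\lambda\|\Sigma_{\lambda'}\theta\|\,d\lambda'\to0$ uniformly.

The vector $\zeta=\partial_Rw_{\lambda'}$ solves $\dot\zeta=\lambda'\Sigma_{\lambda'}\zeta$ with terminal value $\theta$. By Grönwall's inequality, $\zeta=\theta+o(1)$. The left side of (16) is a weighted average of $\langle w_{\lambda'}-\lambda'm_{\lambda'},\zeta\rangle$, which equals $(1+o(1))R$. This proves (16).

Fix $b>1$, and let $U_s=\{w:\tau<a_s(w)\le b\tau\}$. Substituting $\tau'=A(s)$ along each trajectory cancels the density:
$$\int_\tau^{b\tau}\mathbb P(A(s_0)>\tau')\,d\tau'=\mathbb E\int_0^{s_0}\mathbf 1\{\tau<A(s)\le b\tau\}\,A'(s)\,ds=\frac12\int_0^{s_0}(1-s)^{d-1}|U_s|\,ds.$$
By (15) and (16), for fixed $s$ each ray meets $U_s$ in an interval at radius $(1+o(1))L$, over which $\int R\,dR=(1+o(1))\log b$. Thus $|U_s|\sim\omega L^{d-2}\log b$.

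For large $\tau$, the same estimates give $|U_s|\le C_b\big(L+\sqrt{\log(1/s)}\big)^{d-2}$ for all $s\le s_0$. By dominated convergence, the last display is asymptotic to
$$\frac{1-(1-s_0)^d}{2d}\,\omega L^{d-2}\log b.$$
The probability is monotone in $\tau'$, so letting $b\downarrow1$ proves (14).

**Step 2: a bound up to the endpoint.** Let $s_j=1-2^{-j}$. For $J\ge1$ and $\tau\ge3$ we prove
$$\mathbb P(A(s_J)>\tau)\le C\,J^{d+1}L^{d-2}/\tau.\tag{17}$$
For $s\le s_J$ we have $p_s\le2^{Jd}$. Also, $\partial_R\log p_s(R\theta)\le-R/2$ for $R\ge2D$.

Let $\varepsilon\le1$. On each ray, let $R_*$ be the first radius at least $2D$ where $p_s\le\varepsilon$. Then $R_*^2\le C(J+\log(1/\varepsilon))$, and
$$\int_{R_*}^\infty p_s(R\theta)R^{d-1}dR\le\varepsilon\int_{R_*}^\infty e^{-(R^2-R_*^2)/4}R^{d-1}dR\le C\varepsilon R_*^{d-2}.$$
The part of $\{p_s\le\varepsilon\}$ inside $B(0,2D)$ has mass at most $C\varepsilon$. Hence
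$$\mathbb P(p_s(X_s)\le\varepsilon)\le C\varepsilon\,(J+\log(1/\varepsilon))^{(d-2)/2}.$$
Lemma 1(a) gives $A(s_J)\le C\sum_{j=1}^J1/p_{s_j}(X_{s_j})$. A union bound with $\varepsilon=CJ/\tau$ proves (17). If this $\varepsilon$ exceeds $1$, then (17) is trivial.

**Step 3: the error.** We have $\delta_\tau>\delta$ if and only if $A(1-\delta)>\tau$. By (14), (17) and dominated convergence,
$$\mathbb E\,\delta_\tau^2\sim\frac{\omega L^{d-2}}{2d\,\tau}\int_0^12\delta(1-\delta^d)\,d\delta=\frac{\omega L^{d-2}}{2(d+2)\,\tau}.$$
By (17), also $\mathbb E[\delta_\tau;\,\delta_\tau\le\eta]\le\psi(\eta)L^{d-2}/\tau$, where $\psi(\eta)\to0$ as $\eta\to0$. Let $e=\Phi_\tau(z,0,1)-y$.

First consider $\{\delta_\tau\le\eta\}$. Put $V^2=\int_0^1\|v(X_s,s)\|^2ds$. By Jensen's inequality, $\mathbb Ee^{V^2/8}\le\mathbb Ee^{\|Y-Z\|^2/8}<\infty$. By (3) and the Cauchy–Schwarz inequality,
$$\|e\|^2\le2\delta_\tau(V^2+\|u_0\|_\infty^2).$$
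The event $\{V>4L\}$ contributes $o(1/\tau)$ to $\mathbb E\|e\|^2$. The rest of $\{\delta_\tau\le\eta\}$ contributes at most $C\psi(\eta)L^d/\tau$.

Next consider $\{\delta_\tau>\eta\}$. By (13), $\|X_s-(1-s)z\|\le D$, so $\|e\|=\delta_\tau\|z\|+O(1)$. By (15), this event forces $\|z\|\ge L-C_\eta$. Seeds with $\|z\|>L+1$ contribute $o(1/\tau)$, by the Gaussian tail bound. For the remaining seeds, $\|e\|^2=(1+o(1))L^2\delta_\tau^2$.

Letting $\tau\to\infty$ and then $\eta\to0$ gives $\mathbb E\|e\|^2\sim\omega L^d/(2(d+2)\tau)$, which is the stated formula. ∎

### B.6 Finite training sets

**Proof of Theorem 3.** A superscript $n$ marks objects built from $\mu_n$. Almost surely $\mu_n\to\mu$ weakly, with supports in $B(0,D)$. So $v^n$ and $p^n_s$ converge locally uniformly on $\mathbb R^d\times[0,1)$. Hence $X^n_s\to X_s$ and $A^n(s)\to A(s)$ for each $s<1$. The moment bound in Lemma 1(c) is uniform in $n$, so $y^n\to y$ in probability.

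*The first limit.* We have $\liminf\mathcal T_n\ge\mathcal T$. By Theorem 1, this settles the event $\{y\notin F\}$.

Let $K$ be a Beurling–Carleson set. Since $K$ is closed, $\mathbb P(y^n\in K,\,y\notin K)\to0$. Since $\mathbb P(y^n\in K)=\mu(K)=\mathbb P(y\in K)$, we also have $\mathbb P(y\in K,\,y^n\notin K)\to0$. As in (10), for $s\ge1/2$,
$$\mathbb E\big[\mathcal T_n-A^n(s);\ y^n\in K,\ W^n_{1/2}\le M\big]\le\int_0^{(1-s)/s}|K_{M\sqrt\sigma}|\frac{d\sigma}\sigma .$$
The right side is independent of $n$ and tends to $0$ as $s\uparrow1$. So $\mathcal T_n\to\mathcal T$ in probability on $\{y\in K\}$, and hence on $\{y\in F\}$.

*The second limit, from below.* Substitute $\sigma=n^{-\beta/d}$ in (6). Since $A^n(1/2)$ converges, it suffices to show that
$$S_n:=\int_0^\infty\frac{d\beta}{(1+\sigma)^{d+1}Q^n_\sigma}\to\frac1{f(y)}\quad\text{in probability}.$$
For fixed $\beta\in(0,1)$, statement (11) holds for $Q^n_\sigma$ as $n\to\infty$. To see this, apply (12) to $x_\sigma^n$ and $q^n_\sigma$, and average over the training set. We have $x^n_\sigma\to y$ in probability, and
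$$(q^n_\sigma-\alpha)_+\le\mu_n|_{K^c}*\phi_\sigma+\big|(\mu_n|_K-\mu|_K)*\phi_\sigma\big|.$$
The first term has mean $\mu|_{K^c}*\phi_\sigma$, which is handled as before. The second has second moment at most $\alpha/(n\sigma^d)\to0$ at every point.

Integrating over $\beta\in(0,1)$ shows that, on $\{f(y)\le\alpha\}$, we have $S_n\ge1/\alpha'-o(1)$ in probability. Since $\alpha<\alpha'$ are arbitrary, $(1/f(y)-S_n)_+\to0$ in probability.

*The second limit, from above.* Let $K\subset\{f>0\}$ be compact, so that $\mathbb E[1/f(y);\,y\in K]=|K|$. Choose $\eta_n\to0$ with $\mathbb P(\|y^n-y\|>\eta_n)\to0$, and define
$$\Omega_n=\{y\in K,\ \|y^n-y\|\le\eta_n,\ W^n_\varepsilon\le M\}.$$
Put $r=M\sigma^{1-\varepsilon}$. On $\Omega_n$, the point $x^n_\sigma$ lies in $K_{\eta_n+r}$ and within distance $r$ of a training point. Lemma 1(d), conditionally on the training set, gives
$$\mathbb E[1/Q^n_\sigma;\,\Omega_n]\le\min\big(|K_{\eta_n+r}|,\ CM^dn^{1-(1-\varepsilon)\beta}\big).$$
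Use the first bound for $\beta\le1/(1-\varepsilon)$, and the second for larger $\beta$. This yields $\limsup_n\mathbb E[S_n;\Omega_n]\le|K|/(1-\varepsilon)$.

The variable $\mathbf 1\{y\in K\}/f(y)$ is integrable, and $\mathbb P(W^n_\varepsilon>M)\to0$ as $M\to\infty$, uniformly in $n$. Together with the lower bound, this gives
$$\limsup_n\,\mathbb E\big[(S_n-1/f(y))_+;\,\Omega_n\big]\le\frac{\varepsilon|K|}{1-\varepsilon}+o_{M\to\infty}(1).$$
Apply Markov's inequality, let $M\to\infty$, and then let $\varepsilon\to0$. Finally, exhaust $\{f>0\}$ by compact sets. ∎

**Proof of Proposition 2.** By (13) and Liouville's formula, $(1-s)^dp_s(X_s)=p_0(z)/J_s$, where
$$1\le J_s=\exp\int_0^\lambda\lambda'\operatorname{tr}\Sigma_{\lambda'}\,d\lambda'\le e^{d\lambda^2/2}.$$
Thus $2d\,p_0(z)A(s)=d\int_0^s(1-r)^{d-1}J_r\,dr$, which gives the lower bound.

For $r\le1/4$ we have $J_r\le\exp(d\cdot r^2)$, and so $2d\,p_0(z)A(1/4)\le1+C/d$. It remains to show that $p_0(z)(\mathcal T-A(1/4))$ is exponentially small. Each probabilistic statement below fails with probability at most $Ce^{-cd}$.

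*Near the endpoint.* We have
$$(1-s)^dp_s((1-s)Z+sY)\ge\mu(\{Y\})\,p_0(Z),$$
and the right side is at least $e^{-(B+3)d}$ with high probability. So $(1-s)^dp_s(X_s)\ge e^{-(B+3)d}$ with high probability for each $s$. By Lemma 1(a) these events are nested, so the bound holds for all $s$ at once. With $s_*=1-e^{-(B+3)}$, it gives $\mathcal T-A(s_*)\le1$.

*Intermediate times.* Choose $\max(\kappa,5/8)<\kappa_1<\kappa_2<\kappa_3<1$. For $s\ge1/4$ we have $(1-s)^2+\kappa s^2\le\max(\kappa,5/8)$. Gaussian concentration therefore puts $X_s$ in $B(0,\sqrt{\kappa_1d})$ with high probability. This ball has volume at most $(2\pi e\kappa_1)^{d/2}$. Hence $1/p_s(X_s)\le(2\pi e\kappa_2)^{d/2}$ with high probability.

Take a union bound over the $O(d)$ times $1-s=\frac34e^{-j/d}$ needed to cover $[1/4,s_*]$. Between consecutive times, Lemma 1(a) loses a factor of at most $e$. Combining the two ranges,
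$$\mathcal T-A(1/4)\le C(2\pi e\kappa_2)^{d/2}.$$
Finally, $p_0(z)\le(2\pi e\kappa_3)^{-d/2}$ with high probability. The product is at most $C(\kappa_2/\kappa_3)^{d/2}$, as required. ∎
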